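# FedRAcc: Free Compression in Nonconvex Federated Learning Takes Θ(d log(τd/b)) Bits of Client Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank federated methods save client memory and uplink bandwidth, but their guarantees deteriorate as the rank falls. For FedSLoP with rank fraction $\delta=r/d$, the leading term of the convergence bound is $\sqrt{L\Delta\sigma_L^2/(\delta^2NT)}$. We determine the best possible leading term when each client has $M$ bits of writable memory, takes $\tau$ local steps per round, and uploads $b$ bits per round. In high dimension, at high accuracy, and for moderate heterogeneity, it equals
$$
\sqrt{\frac{L\Delta\sigma_L^2}{\rho N\tau T}},\qquad
\rho=\min\Big\{1,\ \frac{M}{d\log(1+\tau\lceil M/b\rceil)}\Big\},
$$
up to absolute constants. The upper bound is attained by FedRAcc, a **fed**erated method based on **r**ounded **acc**umulation in a random subspace. The lower bound holds for all randomized interactive protocols, even with identical clients. Matching the uncompressed rate therefore takes $\Theta(d\log(1+\tau d/b))$ bits of memory, and no constant number of bits per weight suffices. We also show that, when memory is counted in real numbers, the local model can hold all of this information. The resulting method, FedFold, has no client optimizer state, has a leading term independent of the rank, and improves every term of the FedSLoP bound.

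## 1 Introduction

In federated learning, $N$ clients train a model of dimension $d$ through a server. The clients are often short of both memory and uplink bandwidth, and these shortages interact: the usual way to compensate for a short message is to remember what it left out.

Subspace methods reduce both costs at once. FedSLoP, due to He, Huang, Geng and Yuan [1], runs $\tau$ local momentum steps in a random subspace of dimension $r=\delta d$. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma_L^2$ the gradient variance and $\sigma_G^2$ the heterogeneity. Theorem 1 and Corollary 1 of [1] bound the average squared gradient norm after $T$ rounds by
$$
O\left(\frac{\sqrt{L\Delta}\,\sigma_L}{\delta\sqrt{NT}}
+\frac{(L\Delta)^{2/3}\tau^{1/3}(\sigma_L^2+\sigma_G^2)^{1/3}}{\delta^{4/3}T^{2/3}}
+\frac{L\Delta\sqrt\tau}{\delta T}\right).\tag{1}
$$
Error-feedback methods make the opposite trade. Their leading term is unaffected by compression, but each client keeps additional dense vectors.

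This raises the question of how much memory a given rate requires. Counting stored numbers cannot answer it, since a client may quantize its buffers or hide them in its weights. We therefore count bits. Emptying an $M$-bit memory takes $\lceil M/b\rceil$ rounds, during which a client can draw $J=\tau\lceil M/b\rceil$ gradients. Summing $J$ noisy numbers takes about $\log J$ bits, so a client can use its samples efficiently in about $M/\log J$ coordinates. We prove that no encoding, adaptive choice of subspace, or feedback from the server does better.

We make three contributions.

- **The optimal leading term for each memory budget.** FedRAcc replaces the factor $\delta^{-1}$ in (1) by $(\rho\tau)^{-1/2}$, and a lower bound matches it with no logarithmic gap (Theorem 1). For a state and message of $r$ words with $\Theta(\log(1+\tau))$ bits each, the gain over (1) is $\sqrt{\tau/\delta}$.
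- **A memory threshold for free compression.** The uncompressed rate is attainable if and only if clients have $\Omega(\log(1+\tau d/b))$ bits per weight (Corollary 1). The main tool is a bound on the Fisher information of streaming summaries, proved through Hardy's inequality (Lemma 4).
- **A faster method without optimizer state.** Under the assumptions and real-number accounting of [1], FedFold stores only the local model. It divides the leading term of (1) by $\sqrt\tau/\delta$, and every term of its bound that involves $\delta$ decreases with $N$ (Theorem 2 and Corollary 2).

## 2 Related Work

Random subspaces were used to reduce optimizer memory in GoLore [2]. Federated subspace methods include FedSLoP [1], FedSub [3] and SSF [4]. SSF attains $\tilde O(1/T+1/\sqrt{N\tau T})$ at fixed rank, using control variates whose full-dimensional versions are stored off the accelerator.

Error feedback and its refinements remove compression from the leading term by means of dense buffers [5, 6, 7]. MicroAdam quantizes such a buffer [8]. Error reset [9] and partial model averaging [10] keep unsent information in the local model, at the cost of client drift. Independent compressors improve the lower-order terms. MARINA obtains the factor $1+1/(\delta\sqrt N)$ with exact gradients [11], and Shadowheart SGD obtains the two noise terms of our Corollary 2 for identical clients [12]; see also [13]. FedFold achieves both with heterogeneous clients, bounded variance only, and no client buffer. It borrows in-model storage from [9, 10], elastic coupling from [14], separate client and server stepsizes from [15], and recursive estimation from [11, 16]. The rounding in FedRAcc is a variant of QSGD [17].

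On the side of lower bounds, Steinhardt and Duchi [18] studied memory-limited estimation. Barnes, Han and Özgür [19] bounded the Fisher information in a blackboard transcript, and we use their decomposition over clients. Kim [20] reduced bit-constrained stochastic optimization to Gaussian mean estimation. The closest predecessor of Lemma 4 is the coin-problem bound of Braverman, Garg and Woodruff [21]. They showed that approximating a sum of random bits in one pass needs logarithmic memory, and the idea of charging information at every time scale is theirs. Lemma 4 turns that idea into a dimension-free Fisher information bound that is linear in $M$. We pass from Fisher to mutual information by a log-Sobolev inequality, as in [22].

Our hard objective uses the randomly rotated chains of [23, 24]. Its division into a chain and a gated workspace also appears in the zeroth-order lower bound of Xia and Yuan [25]. To our knowledge, none of these works gives the sharp memory dependence in Theorem 1 or the threshold in Corollary 1.

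## 3 Method

We first specify the resource model, then give the two algorithms and their costs.

### 3.1 Federated Optimization with Memory and Uplink Budgets

The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, and every client takes part in every round. We write $\log$ for $\log_2$ and $c,C$ for positive absolute constants.

**Definition 1.** Let $1\le b\le M$. In a *$(b,M)$-protocol*, each client has an $M$-bit state with a fixed initial value. A round proceeds as follows.

1. The server sends each client an arbitrary read-only message, computed from earlier uploads.
2. Each client takes $\tau$ local steps. In a step, it chooses a query point from its state and the message, receives one stochastic gradient there, and overwrites its state with a function of the state, message and gradient.
3. Each client uploads $b$ bits, computed from its state and the message.

After the last round the server outputs a point $\hat\theta$. All maps are measurable and may depend on time and on a free random seed.

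Everything that a client carries from one step to the next, including local changes to the model, counts towards $M$. The broadcast model and the computation within a step are free. Put
$$
h=\lceil M/b\rceil,\qquad J=\tau h,\qquad
\rho=\min\Big\{1,\frac{M}{d\log(1+J)}\Big\}.
$$

Our subspaces are spanned by coordinates. A *random window* of length $q\le d$ is a set $S$ of $q$ cyclically consecutive coordinates with a uniformly random start. Let $\Pi_S$ be the projection onto these coordinates, and let $\mathcal C_S=(d/q)\Pi_S$.

### 3.2 FedRAcc and FedFold with Full Participation

FedRAcc uses a rounding operator $Q$ on $\mathbb R^q$ with parameters $\alpha,\varsigma>0$. The *exponent* of $x$ is the least integer $\ell\ge0$ with $\|x\|\le2^\ell\varsigma$. The vector $Q(x)$ is obtained by rounding each coordinate, independently and without bias, to an adjacent multiple of $2^\ell\varsigma\alpha/\sqrt q$.

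> **Algorithm 1: FedRAcc.** Input: $\theta^0,K,q,\eta,\alpha,\varsigma$. For $k=0,\dots,K-1$:
>
> 1. The server broadcasts $\theta^k$ and a fresh random window $S$ of length $q$.
> 2. Client $i$ sets $v_i=0$. Over $h$ rounds it repeats $v_i\leftarrow Q(v_i+\Pi_Sg_i(\theta^k))$ a total of $J$ times, with fresh stochastic gradients.
> 3. Over the next $h$ rounds it uploads $v_i$.
> 4. The server sets $G^k=\frac1{NJ}\sum_iv_i$ and $\theta^{k+1}=\theta^k-\eta G^k$.

FedFold works with real numbers and uploads $r=\delta d$ of them per round. It takes positive integers $m$ and $W\le K$, and a scale $\gamma>0$. Put $a=W^{-1/2}$, $a_0=1$, and $a_k=a$ for $k\ge1$. Let $S_i^k$ and $R_i^k$ be independent random windows of lengths $\min\{d,mr\}$ and $\min\{d,Wmr\}$.

> **Algorithm 2: FedFold.** Initialize $x_i=\theta^{-1}=\theta^0$. For $k=0,\dots,K-1$:
>
> 1. The server broadcasts $\theta^k-(1-a_k)\theta^{k-1}$. Client $i$ multiplies its model $x_i$ by $1-a_k$ and adds the broadcast vector.
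> 2. The client takes $m\tau$ plain SGD steps with stepsize $\gamma a_k/(m\tau)$. Call the result $x_i^k$.
> 3. It uploads the coordinates of $x_i^k$ in $S_i^k$ and $S_i^{k+1}$, and also those in $R_i^k$ if $W$ divides $k$.
> 4. With $e_i^k=(\theta^k-x_i^k)/\gamma$ and $\hat y^0=0$, the server forms
> $$\hat y^k=\frac1{aN}\sum_i\mathcal C_{S_i^k}(e_i^k-e_i^{k-1}),\qquad
> \hat e^k=\begin{cases}\frac1N\sum_i\mathcal C_{R_i^k}e_i^k&\text{if }W\mid k,\\ \hat e^{k-1}+a\hat y^k&\text{otherwise.}\end{cases}$$
> 5. It sets $\hat g^k=\hat e^k+(1-a)\hat y^k$ and $\theta^{k+1}=\theta^k-\hat g^k/L$.

Both algorithms output a uniformly random one of $\theta^0,\dots,\theta^{K-1}$.

### 3.3 Memory and Communication Costs

**FedRAcc.** An iteration takes $2h$ rounds. A client reads only the model and one window index, and stores only $v_i$.

**FedFold.** The run takes at most $3mK+Wm\lceil K/W\rceil\le5mK$ rounds. A round uses at most $\tau$ gradients and $r$ uploaded numbers per client, and at most one broadcast vector. These are FedSLoP's budgets. A client stores $x_i$ and a few counters, because the momentum $e_i^k$ is simply the displacement of $x_i$ from the server's model. The server keeps $O(d)$ numbers.

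FedFold does require clients to retain their dense model between rounds and to compute full stochastic gradients. Algorithm 1 of [1] also computes these gradients before projecting them.

## 4 Theory

Sections 4.1–4.5 determine the optimal dependence on memory. Sections 4.6 and 4.7 analyze FedFold.

### 4.1 Assumptions and Random Windows

We use the assumptions of [1].

**Assumption 1.** Each $F_i$ is $L$-smooth, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2.** Each oracle call uses an independent sample. For all $i$ and $\theta$,
$$
\mathbb Eg_i(\theta)=\nabla F_i(\theta),\qquad
\mathbb E\|g_i(\theta)-\nabla F_i(\theta)\|^2\le\sigma_L^2,\qquad
\|\nabla F_i(\theta)-\nabla f(\theta)\|\le\sigma_G.
$$

**Lemma 1 (Random windows).** For a window of length $q$ independent of $x$,
$$
\mathbb E\,\mathcal C_Sx=x,\qquad
\mathbb E\|\Pi_Sx\|^2=\tfrac qd\|x\|^2,\qquad
\mathbb E\|\mathcal C_Sx-x\|^2=\big(\tfrac dq-1\big)\|x\|^2.
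$$

*Proof.* Each coordinate belongs to $S$ with probability $q/d$. ∎

We also use the following standard facts. Information is measured in nats.

- **(F1)** Hardy's inequality [26]: $\sum_k\big(\frac1k\sum_{l\le k}x_l\big)^2\le4\sum_lx_l^2$ for $x_l\ge0$.
- **(F2)** A law with mean $x$ has KL divergence at least $\|x\|^2/2$ from $\mathsf N(0,I)$.
- **(F3)** The log-Sobolev inequality [27]: if a law $P$ has smooth positive density $p$ with respect to $P_0=\mathsf N(0,I_n/n)$, then $\mathrm{KL}(P\|P_0)\le\frac1{2n}\mathbb E_P\|\nabla\ln p\|^2$.
- **(F4)** For any laws $P,P_0$ and event $E$, $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$.
- **(F5)** If $u$ is $\mathsf N(0,I_n/n)$ or uniform on the unit sphere of $\mathbb R^n$, then $\Pr(\langle u,x\rangle>t)\le e^{-nt^2/(2\|x\|^2)}$ for $t>0$. For $K\le n$, a matrix with $K$ independent $\mathsf N(0,I_n/n)$ columns has its largest singular value above $1+\sqrt{K/n}+t$ with probability at most $e^{-nt^2/2}$. The same bound holds for its smallest being below $1-\sqrt{K/n}-t$ [28].

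### 4.2 Rounding Error and One-Iteration Descent

**Lemma 2 (Rounding).** We have $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le\alpha^2(\|x\|^2+\varsigma^2)$. If $1/\alpha$ is an integer, then $Q(x)$ is determined by the exponent and $qw$ further bits, where $w=\lceil\log(6(2+1/\alpha))\rceil$.

*Proof.* The variance is at most $\alpha^24^\ell\varsigma^2/4$, and $2^\ell\varsigma\le\max\{\varsigma,2\|x\|\}$. In units of the mesh, $Q(x)$ is an integer vector of $\ell_1$-norm at most $q(1+1/\alpha)$. The number of such vectors is at most $2^q\binom{q(2+1/\alpha)}{q}\le(6(2+1/\alpha))^q$. ∎

For $\sigma_L>0$, set
$$
\bar J=\max\{J,\lceil\sigma_G/\sigma_L\rceil\},\qquad
\alpha=\frac1{2J\bar J},\qquad
\varsigma^2=\frac qdJ\sigma_L^2.\tag{2}
$$

**Lemma 3 (One-iteration descent).** With the choices (2) and $\eta\le1/(2L)$, FedRAcc satisfies
$$
\mathbb E[f(\theta^{k+1})\mid\theta^k]\le f(\theta^k)-\frac{\eta q}{2d}\Big(\|\nabla f(\theta^k)\|^2-\frac{5L\eta\sigma_L^2}{2NJ}\Big).
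$$
Every vector that client $i$ rounds in iteration $k$ has conditional second moment at most $2\Theta_i$, where $\Theta_i=\varsigma^2(2+J\|\nabla F_i(\theta^k)\|^2/\sigma_L^2)$.

*Proof.* Condition on $\theta^k$.

**Step 1: Accumulated rounding error.** After $s$ steps, write $v_i=\Sigma_s+E_s$, where $\Sigma_s$ is the exact sum of the projected gradients. The query point does not depend on $S$, so Lemma 1 gives $\mathbb E\|\Sigma_s\|^2+\varsigma^2\le\Theta_i$.

Given the window and all samples, $E_s$ is a centered martingale. The vector rounded at step $s$ is $\Sigma_s+E_{s-1}$. By Lemma 2,
$$
\mathbb E\|E_s\|^2\le(1+\alpha^2)\mathbb E\|E_{s-1}\|^2+\alpha^2\Theta_i.
$$
For $s\le J$ this gives $\mathbb E\|E_s\|^2\le2J\alpha^2\Theta_i=\Theta_i/(2J\bar J^2)$, which proves the second claim.

**Step 2: Moments of the update.** We have $\frac1N\sum_i\|\nabla F_i\|^2\le\|\nabla f\|^2+\bar J^2\sigma_L^2$. Thus the average over clients of $\mathbb E\|E_J/J\|^2$ is at most $\frac qd\big(\frac12\|\nabla f\|^2+\frac{3\sigma_L^2}{2J}\big)$. Rounding errors of different clients are orthogonal to one another and to the exact sums. Hence
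$$
\mathbb EG^k=\frac qd\nabla f(\theta^k),\qquad
\mathbb E\|G^k\|^2\le\frac qd\Big(\frac32\|\nabla f(\theta^k)\|^2+\frac{5\sigma_L^2}{2NJ}\Big).
$$
Substitute these into $f(\theta-\eta G)\le f(\theta)-\eta\langle\nabla f(\theta),G\rangle+\frac{L\eta^2}2\|G\|^2$. ∎

### 4.3 Information in a Bounded Memory

An unrestricted $M$-bit summary of $J$ Gaussian vectors can explain order $MJ$ of the variance of their sum. A summary built in one pass loses a factor $\log J$.

**Lemma 4 (Streaming summaries).** Let $Z_1,\dots,Z_J$ be independent $\mathsf N(0,I_n)$ vectors. Let $X_0$ be constant, and let each $X_j$ be a function of $(X_{j-1},Z_j)$ with at most $2^M$ values. Then
$$
v:=\mathbb E\Big\|\mathbb E\Big[\sum_{j=1}^JZ_j\,\Big|\,X_J\Big]\Big\|^2\le\frac{16MJ}{\log(1+J)}.
$$

*Proof.* Add independent Gaussians so that $Z_j$ is defined for $-J<j\le2J$. Set $X_j=X_0$ for $j<0$ and $X_j=X_J$ for $j>J$. Define
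$$
Z_{(p,j]}=\sum_{p<l\le j}Z_l,\qquad V_j=\mathbb E[Z_{(-J,j]}\mid X_j],\qquad v_j=\mathbb E\|V_j\|^2.
$$
Then $v_j=0$ for $j\le0$ and $v_j=v$ for $j\ge J$.

**Step 1: Growth of $v_j$ requires information about recent samples.** Fix $j\in\{1,\dots,2J\}$. Let $\mathcal F_p$ be generated by $X_j$ and $(Z_l)_{l\le p}$, and define $x_l\ge0$ by $x_l^2=\mathbb E\|\mathbb E[Z_l\mid\mathcal F_{l-1}]\|^2$.

For $p<j$, the state $X_j$ depends on the samples up to time $p$ only through $X_p$. Therefore $\mathbb E\langle V_j,Z_{(-J,p]}\rangle=\mathbb E\langle V_j,V_p\rangle$. Also $\mathbb E\langle V_p,Z_{(p,j]}\rangle=0$. With $Y=V_j-V_p$, these identities give
$$
2\,\mathbb E\langle Y,Z_{(p,j]}\rangle-\mathbb E\|Y\|^2=v_j-v_p.
$$
The vector $Y$ is $\mathcal F_p$-measurable. Completing the square, and then using the tower property and the triangle inequality in $L^2$, we obtain
$$
v_j-v_p\le\mathbb E\big\|\mathbb E[Z_{(p,j]}\mid\mathcal F_p]\big\|^2\le\Big(\sum_{l=p+1}^jx_l\Big)^2.\tag{3}
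$$

**Step 2: All time scales share the same bits.** By (F2) and the chain rule,
$$
\sum_{l\le j}x_l^2\le2\sum_{l\le j}I(Z_l;X_j\mid Z_{<l})\le2M\ln2.
$$
Apply (F1) to $x_j,x_{j-1},\dots$ and use (3). This yields
$$
\sum_{k=1}^J\frac{v_j-v_{j-k}}{k^2}\le8M\ln2.
$$

**Step 3: Summing over time.** For $k\le J$, the sum $\sum_{j=1}^{2J}(v_j-v_{j-k})$ telescopes to $kv$. Hence $v\sum_{k\le J}1/k\le16MJ\ln2$. The harmonic sum is at least $\ln(1+J)$. ∎

The next lemma extends this bound to interacting clients that search for a hidden direction. We let each client see the whole transcript of uploads, which determines the server's messages.

**Lemma 5 (One hidden direction).** Let $u\sim\mathsf N(0,I_n/n)$, where $d/3\le n\le d$. Consider $AJ$ consecutive local steps of a deterministic $(b,M)$-protocol, started from fixed states and a fixed transcript. In each step, each client observes $u+\sigma\xi$ in place of a gradient, with a fresh $\xi\sim\mathsf N(0,I_n/n)$.

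Before each step, each client names a vector $x$ with $\|x\|\le6$, determined by its state and the transcript. Call $x$ a *hit* if $\langle u,x\rangle>1/4$. If
$$
\max\{1,\rho A\}\,NJ\le10^{-7}\sigma^2\qquad\text{and}\qquad n\ge C\log(2ANJ),
$$
then a hit occurs with probability at most $1/10$.

*Proof.* Divide the steps into $A$ blocks of length $J$. Let the record $Y_t$ consist of the uploads during block $t$ and all states at its end. Put $\pi=(Y_1,\dots,Y_A)$.

**Step 1: Fisher information of a block.** Fix $u$ and $Y_{<t}$. Write the observations in the block as $u+\sigma Z_{ij}/\sqrt n$, and let $Z_i=\sum_jZ_{ij}$. The score of $Y_t$ with respect to $u$ is $\frac{\sqrt n}\sigma\sum_i\mathbb E[Z_i\mid Y_t]$.

The set of observations that produces a given record is a product over clients. The $Z_i$ therefore remain independent given $Y_t$, and for $i\ne i'$,
$$
\mathbb E\big\langle\mathbb E[Z_i\mid Y_t],\mathbb E[Z_{i'}\mid Y_t]\big\rangle=\mathbb E\langle Z_i,Z_{i'}\rangle=0.
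$$

Now fix the observations of all clients except $i$. The transcript is then determined by the uploads of client $i$. Its state, together with its uploads so far in the block, has at most $M+hb\le3M$ bits and evolves as in Lemma 4. The final value of this pair determines $Y_t$. Lemma 4 and Jensen's inequality give
$$
\mathbb E\|\mathbb E[Z_i\mid Y_t]\|^2\le J\min\Big\{n,\frac{48M}{\log(1+J)}\Big\}\le144\rho nJ.
$$

**Step 2: Mutual information.** The scores of successive blocks are martingale differences. So, for every $u$, the score of $\pi$ has second moment at most $144\rho n^2ANJ/\sigma^2$. Applying (F3) to the posterior of $u$ and averaging over $\pi$ gives
$$
I(u;\pi)\le72\cdot10^{-7}n.\tag{4}
$$

**Step 3: One block alone rarely produces a hit.** Let $p_t(u,Y_{<t})$ be the probability of a hit in block $t$. Fix $Y_{<t}$ and draw $u$ from its prior.

The posterior mean $\hat u$ given all $NJ$ observations of the block is a centered Gaussian with covariance at most $10^{-7}I_n/n$. Hence $\|\hat u\|\le1/48$ except with probability $e^{-n/2}$. On this event, a hit requires $\langle u-\hat u,x\rangle>1/8$. The Gaussian vector $u-\hat u$ is independent of the observations and has covariance at most $I_n/n$. By (F5),
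$$
\mathbb E_u\,p_t(u,Y_{<t})\le2NJe^{-n/4608}.
$$

**Step 4: Change of measure.** Let $E$ be the event that $p_t>1/(20A)$ for some $t$. Under the product of the marginals of $u$ and $\pi$, Markov's inequality bounds its probability by $40A^2NJe^{-n/4608}\le e^{-n/5000}$. By (F4) and (4), its true probability is at most $0.036+5000/n\le1/20$.

A hit in some block with $p_t\le1/(20A)$ has probability at most $1/20$. Adding the two bounds proves the lemma. ∎

### 4.4 A Hard Objective

We now build a function whose stationary points require $K$ hidden directions to be found in order.

Fix a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. Since $\varphi\ge0$, we have $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Put
$$
\psi(t)=\int_0^t\big(1-\varphi(|s|-1)\big)\,ds,\qquad
\mathrm{cl}_R(x)=R\,\psi(\|x\|/R)\frac{x}{\|x\|}.
$$
Then $|\psi|\le2$ and $0\le\psi'\le1$, with $\psi'=1$ on $[-1,1]$ and $\psi'=0$ outside $(-2,2)$. The map $\mathrm{cl}_R$ is $1$-Lipschitz and equals the identity on the ball of radius $R$. Its norm is at most $2R$, and its second derivative has norm at most $C/R$.

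Let $P=[p_1,\dots,p_K]\in\mathbb R^{n\times K}$ have orthonormal columns, and let $U=[u_1,\dots,u_K]\in\mathbb R^{n\times K}$. Call $U$ *regular* if its singular values lie in $[0.9,1.1]$. For $(z,y)\in\mathbb R^n\times\mathbb R^n$, define
$$
s_k=\langle p_k,\mathrm{cl}_R(z)\rangle,\qquad w_k=\langle u_k,\mathrm{cl}_3(y)\rangle,\qquad
\chi_k(s)=\varphi_{k-1}\prod_{j=k}^K(1-\varphi_j),
$$
where $\varphi_0=1$ and $\varphi_j=\varphi(s_j-2)$. For a matrix $V=[v_1,\dots,v_K]$, put
$$
\mathcal H_V=\sum_k\chi_k(s)\langle v_k,\mathrm{cl}_3(y)\rangle,\qquad
\mathcal G=\sum_k\varphi(4w_k-1)\,\psi(s_k/2).
$$
The term $\mathcal H_U$ will reveal the current hidden direction. The term $\mathcal G$ lets the chain advance once $y$ points along that direction.

**Lemma 6 (Derivative bounds).** There is an absolute $C_1\ge1$ such that the following holds for $R\ge1$ and regular $U$. The value, gradient and Hessian of $\mathcal H_V$ are bounded in norm by $C_1\max_k\|v_k\|$, and those of $\mathcal G$ are bounded by $C_1$.

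*Proof.* Let $g=\sum_k\beta_k\chi_k$ with $|\beta_k|\le1$, and set $\beta_{K+1}=0$. Consider independent trials with success probabilities $\varphi_1,\dots,\varphi_K$. Then $g$ is the mean of $\beta_{l+1}$, where $l$ is the last success ($l=0$ if there is none). Thus $g$ is multilinear in the $\varphi_j$, and
$$
\Big|\frac{\partial g}{\partial\varphi_i}\Big|\le2\prod_{l>i}(1-\varphi_l),\qquad
\Big|\frac{\partial^2g}{\partial\varphi_i\partial\varphi_j}\Big|\le2\prod_{l>i,\,l\ne j}(1-\varphi_l)\quad(i<j).
$$
Summing over the position of the last success, or of the last two, gives
$$
\sum_i\varphi_i\prod_{l>i}(1-\varphi_l)\le1,\qquad
\sum_{i<j}\varphi_i\varphi_j\prod_{l>i,\,l\ne j}(1-\varphi_l)\le1.
$$
Together with $(\varphi')^2\le C\varphi$, these inequalities bound $\|\nabla_sg\|$ and the Frobenius norm of the off-diagonal part of $\nabla_s^2g$ by constants. The diagonal entries are at most $2\|\varphi''\|_\infty$ in absolute value.

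Taking inner products with unit vectors shows that $s\mapsto\sum_k\chi_k(s)v_k$ and its first two derivatives are $O(\max_k\|v_k\|)$. The chain rule gives the claim for $\mathcal H_V$.

For $\mathcal G$, note that $\sum_kw_k^2\le6.6^2$. Only $O(1)$ indices can have $w_k>1/4$, and each contributes a term with bounded value and derivatives. All other terms vanish along with their derivatives. ∎

Set $\mu=1/(100C_1)$ and $R=6C_1\sqrt K/\mu$, and define
$$
F(z,y)=\frac\mu2\|z\|^2+\frac12\|y\|^2-3C_1\sum_k\psi(s_k-3)-8\mu\mathcal G-\mathcal H_U.\tag{5}
$$

**Lemma 7 (Location of stationary points).** For regular $U$ and an absolute $C_2\ge1$, the function $F$ is $C_2$-smooth and $F(0)-\inf F\le C_2K$. If $\|\nabla F(z,y)\|\le\mu$, then $s_K>2$.

*Proof.* The sum $\sum_k\psi(s_k-3)$ is bounded by $2K$. Its gradient has norm at most $\sqrt K$, and its Hessian has norm at most $C+C\sqrt K/R$. With Lemma 6, this proves the first sentence. Suppose now that $\|\nabla F\|\le\mu$.

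**Step 1: The clipping is inactive.** The $z$-gradient gives $\mu\|z\|\le\mu+3C_1\sqrt K+0.08+2C_1$, so $\|z\|<R$. Since $\sum_k\chi_k\le1$, the $y$-gradient gives $\|y\|\le\mu+0.08+1.1<3$. Both clipping maps are therefore locally the identity.

**Step 2: No coordinate lies in $[2,3]$.** If $s_k\in[2,3]$, then
$$
\langle p_k,\nabla_zF\rangle\le3\mu-3C_1+0.08+2C_1<-\mu,
$$
which is impossible.

**Step 3: The chain is complete.** Suppose that $s_K\le2$. Let $k-1$ be the last index with $s_{k-1}>3$, taking $k=1$ if there is none. Then $k\le K$ and $s_k<2$. In a neighborhood of the point, $\chi_k=1$ and all other $\chi_j$ vanish.

The $y$-gradient gives $\|y-u_k\|\le0.09$, so $w_k\ge0.81-0.099>1/2$. Consequently,
$$
\langle p_k,\nabla_zF\rangle=\mu s_k-3C_1\psi'(s_k-3)-4\mu\psi'(s_k/2).
$$
This is at most $-2\mu$, both when $|s_k|\le2$ and when $s_k<-2$. We have reached a contradiction. ∎

### 4.5 Main Theorem: The Optimal Rate for Each Memory Budget

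Let $T^\star$ be the least number of rounds in which some $(b,M)$-protocol achieves $\Pr(\|\nabla f(\hat\theta)\|\le\epsilon)\ge1/2$ on every instance satisfying Assumptions 1 and 2. Write
$$
\Lambda=\frac{L\Delta}{\epsilon^2},\qquad \mathcal N=\frac{L\Delta\sigma_L^2}{\rho\,\epsilon^4}.
$$

**Theorem 1 (Optimal dependence on memory).** There are absolute constants $c,C>0$ such that the following holds for all $N,\tau\ge1$, $1\le b\le M$ and $\sigma_G\ge0$. Assume that $\Lambda\ge C$ and $\sigma_L^2\ge CNJ\epsilon^2$.

**(a)** If $M\ge C\log(\mathcal N\bar J)$, then FedRAcc gives
$$
T^\star\le C\,\frac{L\Delta\sigma_L^2}{N\tau\epsilon^4}\Big(1+\frac{d\log(1+\bar J)}M\Big).
$$

**(b)** If $d\ge C\Lambda\log\mathcal N$, then
$$
T^\star\ge c\,\frac{L\Delta\sigma_L^2}{N\tau\epsilon^4}\Big(1+\frac{d\log(1+J)}M\Big).
$$
This holds even when all clients have the same objective.

If $\sigma_G\le J\sigma_L$, then $\bar J=J$ and the bounds match. Solving for $\epsilon^2$ gives the rate $\sqrt{L\Delta\sigma_L^2/(\rho N\tau T)}$.

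*Proof of (a).* Use (2), so that $w=O(\log(1+\bar J))$ in Lemma 2. Set
$$
q=\min\Big\{d,\Big\lfloor\frac M{2w}\Big\rfloor\Big\}\ge1,\qquad
\eta=\frac{NJ\epsilon^2}{20L\sigma_L^2},\qquad
K=\Big\lceil\frac{16d\Delta}{\eta q\epsilon^2}\Big\rceil.
$$
First allow arbitrarily large exponents. Telescoping Lemma 3 gives
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{2d\Delta}{\eta qK}+\frac{\epsilon^2}8\le\frac{\epsilon^2}4.\tag{6}
$$
The output therefore fails with probability at most $1/4$. The number of rounds is $2JK/\tau$, which has the stated order.

It remains to store the exponent. There are $NJK=O(\mathcal N\log(1+\bar J))$ roundings. By Lemma 3 and (6), the average of $\mathbb E\|x\|^2/\varsigma^2$ over the rounded vectors $x$ is $O(J\bar J^2)$. By Markov's inequality, with probability at least $3/4$ all exponents are $O(\log(\mathcal N\bar J))$. They then fit in the remaining $M/2$ bits. A client may act arbitrarily on overflow, and the total failure probability is at most $1/2$.

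*Proof of (b).*

**Step 1: The instance.** Translate so that $\theta^0=0$. Let $n=\lfloor d/2\rfloor$, ignoring the last coordinate if $d$ is odd. Set
$$
K=\Big\lfloor\frac{\mu^2\Lambda}{C_2^2}\Big\rfloor,\qquad
\sigma=\frac{\mu\sigma_L}{2C_1\epsilon},\qquad
A=\Big\lfloor\frac{10^{-7}\sigma^2}{\rho NJ}\Big\rfloor.
$$
For large $C$, we have $K,A\ge1$, and the numerical conditions of Lemma 5 hold.

Draw $P$ from the Haar distribution. Independently, draw the columns of $U$ from $\mathsf N(0,I_n/n)$. By (F5), $U$ is regular with probability at least $0.9$.

The oracle returns the gradient of (5) with $\mathcal H_U$ replaced by $\mathcal H_{U+\sigma\Xi}$, where $\Xi$ has fresh independent $\mathsf N(0,I_n/n)$ columns $\xi_k$. It is unbiased because $\mathcal H_V$ is linear in $V$. Since $\mathbb E\max_k\|\xi_k\|^2\le1+\sqrt{2K/n}\le4$, Lemma 6 bounds its variance by $4C_1^2\sigma^2$.

Give every client the function $(\epsilon\ell/\mu)F(\theta/\ell)$, where $\ell=C_2\epsilon/(\mu L)$, and scale the oracle accordingly. For regular $U$, Assumptions 1 and 2 hold. Accuracy $\epsilon$ corresponds to $\|\nabla F\|\le\mu$, so we work with $F$.

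Suppose that a protocol uses $T$ rounds with $\tau T\le KAJ/2$. Fix its seed, and extend it by idle rounds.

**Step 2: A truncated simulation.** For $1\le k\le K+1$, define the *level-$k$ oracle* by setting $p_j=0$ and deleting the $j$th term of $\mathcal G$, for all $j\ge k$. Its answer depends on the hidden variables only through
$$
p_1,\dots,p_{k-1},\qquad u_1,\dots,u_{k-1},\qquad u_j+\sigma\xi_j\quad(j\le k).
$$
It agrees with the true oracle at any query that has $s_j\le1$ and $w_j\le1/4$ for all $j\ge k$.

Simulate the protocol one local step at a time, starting at level $1$. In each step, all clients first form their queries. If the level is $k\le K$ and some query has $w_k>1/4$, raise the level to $k+1$. Then answer all queries at the current level.

Call a query formed at level $k$ *lucky* if $s_j>1$ for some $j\ge k$, or $w_j>1/4$ for some $j>k$. Treat the output as one more query. If no query is lucky, the simulation coincides with the real execution.

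**Step 3: Lucky queries are rare.** A query formed at level at most $j$ equals the corresponding query in a simulation whose level is capped at $j$. That simulation does not use $p_j,\dots,p_K$. Given $p_1,\dots,p_{j-1}$, the vector $p_j$ is uniform on the unit sphere of a subspace of dimension at least $n-K$.

Likewise, a query formed at level below $j$ equals the query in a simulation capped at $j-1$, which does not use $u_j$.

There are $N\tau T+1\le\mathcal N$ queries. By (F5), some query is lucky with probability at most
$$
\mathcal NK\big(e^{-(n-K)/(8R^2)}+e^{-n/1152}\big)\le\frac1{20},
$$
because $R^2=O(K)$, $K\le\Lambda\le\mathcal N$, and $d\ge C\Lambda\log\mathcal N$.

**Step 4: Most levels are slow.** Let $t_k$ be the step at which level $k$ is reached, with $t_1=1$. Call level $k$ *fast* if $t_k<\infty$ and $t_{k+1}<t_k+AJ$.

Condition on $P$ and on the first $k-1$ columns of $U$ and of every noise matrix. This fixes $t_k$, as well as the states and transcript just before the answers at that step. The vector $u_k$ and the $k$th noise columns keep their original law.

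Continue for $AJ$ steps with the level held at $k$. Each answer is a fixed function of the query and a fresh observation $u_k+\sigma\xi_k$. This is the experiment of Lemma 5, with named vectors $\mathrm{cl}_3(y)$. It agrees with the simulation until the level rises, so a fast level implies a hit. Each level is therefore fast with probability at most $1/10$.

**Step 5: Conclusion.** By Markov's inequality, with probability at least $4/5$ fewer than $K/2$ levels are fast. In that case $t_{K+1}>KAJ/2\ge\tau T$. If also no query is lucky, the real output has $s_K\le1$. For regular $U$, Lemma 7 shows that this output fails.

Thus, after averaging over the seed, the probability that $U$ is regular and the protocol succeeds is at most $1/5+1/20=1/4$. A protocol meeting the required guarantee would make it at least $0.45$. Hence $T^\star>KAJ/(2\tau)\ge c\mathcal N/(N\tau)$, which is the claimed bound. ∎

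Without compression, the optimal number of rounds in this regime has order $L\Delta\sigma_L^2/(N\tau\epsilon^4)$ [24]. Theorem 1 identifies the memory needed to retain it.

**Corollary 1 (Threshold for free compression).** Let $b\le d$, and suppose that the hypotheses of both parts of Theorem 1 hold with $\sigma_G\le J\sigma_L$. To attain the uncompressed number of rounds up to a constant factor, memory of order
$$
d\log(1+\tau d/b)
$$
is necessary and sufficient.

*Proof.* The overhead is $\Theta(1/\rho)$. Put $x=\tau d/b\ge1$. If $\rho\ge c_0$, then $M\ge c_0d$ and $J\ge c_0x$. By concavity,
$$
M\ge c_0d\log(1+c_0x)\ge c_0^2d\log(1+x).
$$
Conversely, $M=\lceil d\log(1+x)\rceil$ gives $J\le4x^2$. Then $\log(1+J)\le3\log(1+x)$, so $\rho\ge1/3$. ∎

### 4.6 Drift and Convergence without Optimizer State

We return to real-number accounting and analyze FedFold. For an array $z=(z_i^k)$, define
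$$
|z^k|^2=\frac1N\sum_i\mathbb E\|z_i^k\|^2,\qquad
\|z\|_\star^2=\frac1K\sum_{k<K}|z^k|^2.
$$
Server quantities are treated as constant in $i$, and a bar denotes an average over clients. All second moments are finite because the gradients grow at most linearly. Put
$$
\Gamma=\|\nabla f(\theta)\|_\star,\quad
\mathcal E=\|\hat g-\nabla f(\theta)\|_\star,\quad
\nu=\frac{\sigma_L}{\sqrt{m\tau}},\quad
B=\delta Nm,\quad
\lambda=\frac{\gamma L}a.
$$
Let $\omega=d/\min\{d,Wmr\}-1$. Then $\omega\le N/(WB)$, and $\omega=0$ if $WB\ge N$.

Write the average stochastic gradient of client $i$ in iteration $k$ as $G_i^k=\nabla F_i(\theta^k)+n_i^k+\beta_i^k$. Here $n_i^k$ is the average sampling noise, and $\beta_i^k$ comes from the movement of the local model. We have $|n^k|\le\nu$ and $|\bar n^k|\le\nu/\sqrt N$. Steps 1 and 2 of the algorithm give
$$
e_i^k=(1-a_k)e_i^{k-1}+a_kG_i^k.\tag{7}
$$

We will use the following consequence of the triangle inequality:
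$$
\text{if }0\le z_k\le(1-a)z_{k-1}+c_k\text{ and }z_{-1}=0,\text{ then }\|z\|_\star\le\|c\|_\star/a.\tag{8}
$$

**Lemma 8 (Drift).** If $\lambda\le1/2$, then $\|\beta\|_\star\le2\lambda(\Gamma+\sigma_G+\nu)$.

*Proof.* Let $x_s^k$ denote the local models after $s$ steps, and let $D_k=\max_{0\le s\le m\tau}|x_s^k-\theta^k|$. Then $|\beta^k|\le LD_k$. Since $x_0^k-\theta^k=(1-a_k)(x^{k-1}-\theta^{k-1})$, summing the local steps gives
$$
D_k\le(1-a)D_{k-1}+\gamma\big(|\nabla f(\theta^k)|+\sigma_G+\nu+LD_k\big).
$$
By (8), $L\|D\|_\star\le\lambda(\Gamma+\sigma_G+\nu+L\|D\|_\star)$. Rearranging proves the claim. ∎

**Lemma 9 (Estimation error).** With $Z=\Gamma+\mathcal E+\|\beta\|_\star$,
$$
\mathcal E\le\frac\nu{\sqrt N}+\|\beta\|_\star+\sigma_G\sqrt{\frac\omega N}+\frac{5(\nu+Z/a)+\Gamma}{\sqrt B}.
$$

*Proof.*

**Step 1: Tracking the local gradients.** Put $t_i^k=e_i^k-\nabla F_i(\theta^k)$ and $\zeta_i^k=\nabla F_i(\theta^k)-\nabla F_i(\theta^{k-1})$. Smoothness gives $\|\zeta\|_\star\le\|\hat g\|_\star\le\Gamma+\mathcal E$. By (7),
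$$
t^k=(1-a_k)(t^{k-1}-\zeta^k)+a_k(n^k+\beta^k).
$$
Applying (8) to $(|t^k|-\nu)_+$ yields $\|t\|_\star\le\nu+Z/a$.

Set $y^0=0$. For $k\ge1$, let
$$
y^k=(e^k-e^{k-1})/a=n^k+\beta^k+\zeta^k-t^{k-1}.
$$
Then $\|y\|_\star\le2(\nu+Z/a)$, and $G^k=e^k+(1-a)y^k$ for every $k$.

**Step 2: Decomposing the error.** Let $k_0$ be the largest multiple of $W$ not exceeding $k$, and put $\xi^k=\hat y^k-\bar y^k$. The server recursion gives
$$
\hat g^k-\bar G^k=(\hat e^{k_0}-\bar e^{k_0})+a\sum_{j=k_0+1}^k\xi^j+(1-a)\xi^k.\tag{9}
$$
The windows $S_i^k$ affect no iterate before $\hat y^k$ is formed, since the earlier upload on them is only stored. The $\xi^k$ are therefore martingale differences. Lemma 1 and independence across clients give $|\xi^k|\le|y^k|/\sqrt B$.

Each $\xi^j$ occurs in at most $W$ of the sums in (9), and $a^2W=1$. The last two terms of (9) thus have total norm at most $2\|\xi\|_\star\le4(\nu+Z/a)/\sqrt B$.

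**Step 3: The refresh term.** By Lemma 1,
$$
|\hat e^{k_0}-\bar e^{k_0}|\le\sqrt{\omega/N}\,\big(\sigma_G+|\nabla f(\theta^{k_0})|+|t^{k_0}|\big).
$$
Each $k_0$ serves at most $W$ iterations, and $W\omega/N\le1/B$. The first term of (9) therefore has norm at most $\sigma_G\sqrt{\omega/N}+(\Gamma+\|t\|_\star)/\sqrt B$.

Finally, $\|\bar G-\nabla f(\theta)\|_\star\le\nu/\sqrt N+\|\beta\|_\star$. Adding the bounds proves the lemma. ∎

**Theorem 2 (Convergence of FedFold).** Suppose that Assumptions 1 and 2 hold, $B\ge900W$, and $\lambda\le1/20$. Then, within $5mK$ rounds,
$$
\Big(\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^k)\|^2\Big)^{1/2}\le2\sqrt{\frac{2L\Delta}K}+2\mathcal R,
$$
where
$$
\mathcal R=\frac\nu{\sqrt N}+\frac{5\nu}{\sqrt B}+\sigma_G\sqrt{\frac\omega N}+3\lambda(\sigma_G+\nu).
$$

*Proof.* Smoothness gives
$$
2L\big(f(\theta^{k+1})-f(\theta^k)\big)\le-\|\nabla f(\theta^k)\|^2+\|\hat g^k-\nabla f(\theta^k)\|^2.
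$$
Telescoping yields $\Gamma\le\sqrt{2L\Delta/K}+\mathcal E$.

Since $a\sqrt B\ge30$, Lemmas 8 and 9 give
$$
\mathcal E\le\mathcal R+\tfrac16\mathcal E+\big(\tfrac16+\tfrac1{30}+\tfrac7{60}\big)\Gamma.
$$
Hence $\mathcal E\le1.2\mathcal R+0.38\Gamma$. Combining the two inequalities proves the theorem. ∎

### 4.7 Rate of FedFold with Tuned Parameters

**Corollary 2.** Under Assumptions 1 and 2, for every $T\ge C/\delta$, FedFold can be tuned to use at most $T$ rounds and satisfy
$$
\mathbb E\|\nabla f(\hat\theta)\|^2=O\Bigg(
\sqrt{\frac{L\Delta\sigma_L^2}{N\tau T}}
+\Big(\frac{L\Delta\sigma_L}{\sqrt{\delta N\tau}\,T}\Big)^{2/3}
+\min\Big\{\Big(\frac{L\Delta\sigma_G}{\delta NT}\Big)^{2/3},\frac{L\Delta}{\delta\sqrt N\,T}\Big\}
+\frac{L\Delta}T\Big(1+\frac1{\delta N}\Big)\Bigg).
$$

*Proof.* For $0<\epsilon^2\le L\Delta$, set
$$
\kappa=1+\min\{\sqrt N,\sigma_G/\epsilon\},\qquad K=\lceil\Lambda\rceil,\qquad W=\min\{K,\lceil\kappa\rceil\}.
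$$
Let $m$ be the least positive integer for which
$$
B\ge900W,\qquad WB\ge\kappa^2,\qquad \nu^2\le\epsilon^2\min\{N,B\}.
$$
Choose $\gamma$ so that $\lambda=\epsilon/(20\epsilon+\sigma_G+\nu)$.

Either $WB\ge N$ or $WB\ge\sigma_G^2/\epsilon^2$, and in both cases $\sigma_G^2\omega/N\le\epsilon^2$. Thus $\mathcal R\le10\epsilon$, and Theorem 2 gives $\Gamma\le23\epsilon$. Since $\kappa^2\le4N$, the number of rounds is at most
$$
5mK=O\Big(\Lambda\Big[1+\frac{\sigma_L^2}{N\tau\epsilon^2}+\frac{\sigma_L}{\epsilon\sqrt{\delta N\tau}}+\frac\kappa{\delta N}\Big]+\frac1\delta\Big).
$$
This is at most $T$ when $\epsilon^2$ is a sufficiently large constant multiple of the expression in the corollary. If that value exceeds $L\Delta$, output $\theta^0$, which satisfies $\|\nabla f(\theta^0)\|^2\le2L\Delta$. ∎

Up to constants, every term in Corollary 2 is at most its counterpart in (1). The restriction $T\ge C/\delta$ loses nothing, because for smaller $T$ the bound (1) is no better than the trivial bound $O(L\Delta)$.

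## 5 Conclusion

We have replaced the leading term of the FedSLoP guarantee by the optimal one for each memory and uplink budget. The quantity that governs it is the number of coordinates that a client can sum accurately in the time needed to empty its memory. Compression leaves this term unchanged when clients have order $\log(1+\tau d/b)$ bits per weight, and no protocol achieves this with asymptotically fewer. FedFold shows that the required information can be held in the local model, with no separate optimizer state.

Several limits remain. The lower bound needs high dimension and high accuracy, and the logarithms in Theorem 1 differ when $\sigma_G/\sigma_L$ is superpolynomial in $J$. FedFold is analyzed in exact arithmetic, and we do not prove that its lower-order terms are optimal. We have not evaluated either method experimentally. Finding the exact constant in the memory threshold is a natural next step.
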